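# Classifying Robustness Verification in Neural Networks by the Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** How does the cost of verifying a neural network depend on its activation function? Do depth and identity nodes matter? We answer both questions for classification robustness. For Lipschitz activations that are piecewise rational in $x$ and $e^x$, among them ReLU, hard-swish, sigmoid, tanh, ELU, SiLU and Mish, there are four cases. The problem is in P, co-NP-complete, $\forall\mathbb R$-complete, or polynomial time equivalent to the nonnegativity of exponential polynomials on a cube. In the last case it is decidable if and only if the theory of the real exponential field is. All lower bounds hold for two hidden layers and a single activation.

Two general theorems accompany the classification. Every activation with a smooth, curved piece makes robustness $\forall\mathbb R$-hard. For every smooth non-affine activation with bounded derivatives, two hidden layers are as hard as arbitrary depth with identity and ReLU nodes added. We also show that verifying sigmoid networks is $\forall\mathbb R$-complete, exactly for one hidden layer and up to exponentially many digits for any depth.

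## 1 Introduction

A classifier is robust at an input if no small perturbation changes its decision. For ReLU networks the cost of certifying this is understood. Reachability is NP-complete [12, 19], and Wurm [25] proves co-NP-completeness for several notions of robustness. He formulates these problems for arbitrary activations, suggests that exponential ones may lead to Tarski's exponential function problem, and asks whether the identity activation used in his reductions can be dropped.

For other activations there are individual results. With identity nodes and linear constraints on inputs and outputs, reachability is $\exists\mathbb R$-complete for non-linear polynomials and $\exists\mathbb R$-hard for the exponential and several sigmoidal functions [24]. Ivanov et al. [10] obtain decidability for one hidden sigmoid layer, and for more layers under Schanuel's conjecture. Isac et al. [9] show that decidability is equivalent to Tarski's problem when a network may mix ReLU, sigmoid, tanh and $\log(1+ReLU(x))$. These lower bounds use exact equations and special identities between activations. They do not cover the usual situation of one activation, one ball of inputs and one comparison of outputs.

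Our main result, Theorem 3, classifies this situation for activations built from $x$ and $e^x$. The class in the last row is defined in Section 2.

| Activation | Examples | Classification robustness |
|---|---|---|
| affine | identity | in P |
| otherwise piecewise linear | ReLU, hard tanh | co-NP-complete |
| otherwise piecewise rational | hard-swish, softsign | $\forall\mathbb R$-complete |
| involving $e^x$ | sigmoid, tanh, ELU, SiLU, Mish | $\forall\mathbb R^b_{\exp}$-complete |

The first two rows are essentially known. The lower bound in the third extends to every activation with a curved piece, and the one in the fourth extends to GELU. None of our results assumes Schanuel's conjecture.

Several ingredients have predecessors. Difference quotients of an activation produce monomials in universal approximation [13]. Slopes of a curved function recover a field in model theory [15]. Miltzow and Schmiermann [16] use Taylor expansion to prove $\exists\mathbb R$-hardness of curved constraints in the presence of exact addition. Our main new step is Lemma 4, where a kind of Bregman divergence [4] enforces an exact equation between two different layers without an identity node.

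Section 2 fixes the definitions. Section 3 treats curved activations, Section 4 removes depth and identity nodes, and Section 5 completes the classification. Section 6 gives upper bounds in $\forall\mathbb R$. We close with open questions.

## 2 Preliminaries and Decision Problems

We use the model of [25]. An *$F$-network* is layered, and each hidden or output node applies a function from $F$ to a rational affine combination of the preceding layer. There are no skip connections.

**Definition 1.** a) An instance of *classification robustness* $\mathrm{CR}_p(F)$ consists of an $F$-network $N$, a closed $p$-norm ball with rational center and radius, and an output index $j$. The *margin* at $x$ is $\min_{i\ne j}(N_j(x)-N_i(x))$. The question is whether the margin is nonnegative on the ball. As in the proofs of [25], a tie counts as correct.

b) An instance of $\mathrm{VIP}(F)$ consists of an $F$-network $N$ and rational systems $Ax\le b$ and $Cy\le d$. The question is whether $CN(x)\le d$ for all $x$ with $Ax\le b$. Throughout, we require this set of inputs to be bounded. $\mathrm{NNReach}(F)$ asks the same question for some $x$.

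Thus $\mathrm{CR}_\infty(F)$ is a special case of $\mathrm{VIP}(F)$. All reductions are polynomial time many-one.

**Definition 2.** a) $\exists\mathbb R$ is the class of problems that reduce to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements.

b) The problem *exponential nonnegativity* ENN asks, for a rational polynomial $P$ with exponents in unary, whether
$$P(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})\ge0\quad\text{for all }x\in[-1,1]^n.$$
The class of problems that reduce to ENN is denoted by $\forall\mathbb R^b_{\exp}$.

This is a bounded, universal counterpart of the class $\exists\mathbb R_{\exp}$ used for training problems in [8]. Without the exponentials one obtains exactly $\forall\mathbb R$, see Lemma 2.

**Definition 3.** a) An activation $\sigma$ is *curved* if it is $C^6$ and not affine on some open interval.

b) It is *exp-rational* if it is Lipschitz and finitely many rational points cut $\mathbb R$ into closed pieces with the following property. On each piece, $\sigma$ is a quotient of two rational polynomials in $x$ and $e^x$, and the denominator has no zero there.

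All examples in the table are exp-rational. So is every continuous piecewise linear function with finitely many pieces and rational data. The activation $\mathrm{GELU}(x)=x\Phi(x)$, where $\Phi$ is the Gaussian distribution function, will be treated separately.

Activations are fixed, and constants may depend on them. A reduction has finitely many rational bounds and signs $\pm$ built in, so $\sigma$ need not be computable. We write $2^{\rm poly}$ for a bound of polynomial bit size that is computable in polynomial time. We write $f\asymp g$ if $f$ is $g$ times a factor that lies between two positive constants.

A *$\sigma$-sum of depth $0$* is a rational affine function of the inputs. A $\sigma$-sum of depth $d+1$ has the form $c_0+\sum_i c_i\sigma(g_i)$, with rational $c_i$ and with $g_i$ of depth $d$. Rational constants have every depth.

**Lemma 1.** *Let $\sigma$ be $C^1$ near a rational point $a$ with $\sigma'(a)\neq0$. Given a $\sigma$-sum $f$ of depth $d$, a rational box, and a bound for $|f|$ on it, one can construct in polynomial time a $\{\sigma\}$-network with $d$ hidden layers whose margin on the box is $\asymp\eta f$, where $\eta=1/2^{\rm poly}$.*

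*Proof.* Use the outputs $N_1=\sigma(a\pm\eta f)$ and $N_2=\sigma(a)$ with $j=1$. The sign is that of $\sigma'(a)$, and $\eta$ keeps the argument near $a$. ∎

An affine substitution in the first layer turns any box into a ball of the maximum norm.

Our basic gadget is the mixed central difference. If $\sigma$ is $C^k$ on an interval containing all the arguments, then
$$\begin{aligned}\Delta(u;h_1,\dots,h_k)&:=\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,\sigma\Big(u+\tfrac12\sum_i s_ih_i\Big)\\&\;=h_1\cdots h_k\int_{[-\frac12,\frac12]^k}\sigma^{(k)}\Big(u+\sum_i\theta_ih_i\Big)\,d\theta .\end{aligned}\tag{1}$$
If $u$ and the $h_i$ are $\sigma$-sums of depth $d$, then this is a $\sigma$-sum of depth $d+1$.

## 3 Complexity Results for Curved Activations

We start from quartic forms. The chain of squares in the next proof is adapted from [21, Lemma 2.7].

**Lemma 2.** *Given a rational quartic form $Q$ and $k$ in unary, it is $\forall\mathbb R$-hard to distinguish the case that $Q\ge0$ on $\mathbb R^n$ from the case that $Q\le-2^{-2^k}$ somewhere on $[-1,1]^n$.*

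*Proof.* It is $\exists\mathbb R$-complete to decide whether integer polynomials $q_j$ of degree at most two have a common zero in the unit ball [20]. With a slack variable, the same holds for the unit sphere. Put $W=\sum_j q_j^2+(\|x\|_2^2-1)^2$.

If an integer quartic in $n$ variables with coefficients of bit size $L$ is positive on the standard simplex, its minimum there is at least $2^{-(L+1)2^{O(n)}}$ [11]. Apply this to a simplex containing $[-2,2]^n$, outside of which $W\ge9$. We obtain a polynomially bounded $m$ such that $W$ either has a zero or is at least $2^{-2^m}$ everywhere.

Let $W^h(s,x)$ be the homogenization of $W$, which is a sum of squares. With $y_0:=s/4$, define
$$Q=W^h(s,x)+16\sum_{i=0}^{m-1}(sy_{i+1}-y_i^2)^2+y_m^4-s^2y_m^2 .$$
If $W(x)=0$, then $s=1$ and $y_i=4^{-2^i}$ give $Q\le-y_m^2/2\le-2^{-2^{m+3}}$.

Conversely, let $Q<0$ at some point. Then $s\ne0$, and we may assume $s=1$. For $\delta=|y_m|$ we have $0<\delta<1$, $W(x)<\delta^2$ and
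$$|y_{i+1}|\le y_i^2+\delta/4\le\max\{2y_i^2,\delta/2\}.$$
Induction gives $|y_i|\le\max\{2^{-2^i-1},\delta/2\}$. For $i=m$ this forces $\delta<2^{-2^m}$, so $W$ has a zero. Take $k=m+3$. ∎

**Theorem 1.** *Let $\sigma$ be curved and $p\in[1,\infty]$.*

*i) $\mathrm{CR}_p(\{\sigma\})$ is $\forall\mathbb R$-hard for two hidden layers. This holds even if the margin is promised to be either positive on the whole ball or at most $-2^{-2^k}$ somewhere in it, with $k$ given in unary. In particular, $\mathrm{NNReach}(\{\sigma\})$ is $\exists\mathbb R$-hard.*

*ii) If $\sigma$ is not a polynomial of degree at most three on the interval of Definition 3, then $\mathrm{CR}_p(\{\sigma\})$ is $\forall\mathbb R$-hard for one hidden layer.*

*Proof.* The idea is to make $Q$ the leading Taylor term of a network and to give the error a harmless sign. For $(Q,k)$ as in Lemma 2 we construct a $\sigma$-sum $f$ with
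$$cQ(x)\le f(x)\le cQ(x)+2^{\rm poly}\|x\|_\infty^6\qquad\text{for }\|x\|_\infty\le\rho,\tag{2}$$
where $c,\rho>0$ are constants and $\rho$ is rational.

Assume first the hypothesis of ii). Choose a compact interval with rational center $a$ on which $\sigma',\sigma'',\sigma^{(4)}$ have no zero, and on which $\sigma^{(6)}$ vanishes either identically or nowhere. Replace every monomial $x_ix_jx_lx_m$ of $Q$ by $\pm\Delta(a;x_i,x_j,x_l,x_m)$, using the sign of $\sigma^{(4)}(a)$.

In (1), the linear Taylor term of $\sigma^{(4)}$ integrates to zero. The result is therefore $|\sigma^{(4)}(a)|\,Q(x)$ up to an error of at most $2^{\rm poly}\|x\|_\infty^6$. If $\sigma^{(6)}\equiv0$, there is no error. Otherwise the sixth differences satisfy $\pm\Delta(a;x_i,\dots,x_i)\asymp x_i^6$, and adding a large multiple of their sum gives (2) at depth one.

If instead $\sigma$ is a polynomial of degree two or three on the interval, choose $a$ with $\sigma'(a)\sigma''(a)\neq0$. By (1), for small $x$,
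$$\Delta\big(a;\Delta(a;x_i,x_j),\Delta(a;x_l,x_m)\big)=\sigma''(a)^3x_ix_jx_lx_m .$$
This gives (2) at depth two.

If $Q\ge0$, then $f\ge0$ on the cube of radius $\rho$. If $Q(x^*)\le-2^{-2^k}$ with $x^*\in[-1,1]^n$, take $\tau=2^{-2^k}/2^{\rm poly}$ small enough. Then $\|\tau x^*\|_1\le\rho/2$, and (2) gives $f(\tau x^*)\le-2^{-2^{k'}}$ with $k'$ polynomially bounded. Every $p$-ball of radius $\rho$ lies between the $1$-ball and the cube, so Lemma 1 proves ii).

For i) it remains to remove ties. Put $\lambda(h)=\pm\Delta(a;h)\asymp h$ and $q(h)=\pm\Delta(a;h,h)\asymp h^2$ for small $h$, and decrease $\rho$ if necessary. If $f$ has depth one, replace it by $\lambda(f/2^{\rm poly})$, adjusting $k'$. For a small rational constant $y_0>0$ and new inputs $y_1,\dots,y_m\in[-\rho,\rho]$, let
$$g=q(\lambda(y_m))+\sum_{i=0}^{m-1}q\big(\lambda(y_{i+1})-q(y_i)\big).$$
This has depth two. It is positive, since $g=0$ would force $y_m=\dots=y_0=0$.

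Solving $\lambda(y_{i+1})=q(y_i)$ successively gives $y_{i+1}=O(y_i^2)$. For small $y_0$ this yields a point with $\|y\|_1\le\rho/2$ and $g=O(2^{-2^m})$. Hence, for $m=k'+O(1)$, the sum $f(x)+g(y)$ satisfies the promise, and Lemma 1 applies. ∎

## 4 Elimination of Depth and Identity Nodes

We first turn a deep computation into a flat list of equations with error control.

**Definition 4.** a) A *system* consists of a rational box, finitely many functions $R_j$ on it called *residuals*, and a function $G$ called the *gain*. Put $\mathrm{res}=\max_j|R_j|$. The system is *safe* if $|G|\le\mathrm{res}$ on the box, and *violated* if $\mathrm{res}=0\ne G$ at some point. It *represents* an instance if it is safe when the answer is yes and violated when the answer is no.

b) A *circuit* is a straight-line program with inputs from a rational box. Its gates compute rational affine combinations, products, reciprocals, $ReLU$, $\exp$, or a fixed Lipschitz function $\sigma$. It comes with an integer $M\ge3$. On the box, all values must lie in $[-M,M]$ and all arguments of $\exp$ in $[-1,1]$.

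Since residuals can be rescaled, it suffices for safety to prove $|G|\le2^{\rm poly}\,\mathrm{res}$.

For Lipschitz activations, a VIP instance with non-empty input polytope is a yes-instance if and only if
$$f(x)=\Lambda\sum_iReLU\big((Ax-b)_i\big)-\sum_iReLU\big((CN(x)-d)_i\big)\tag{3}$$
is nonnegative on a box containing the polytope, for suitable $\Lambda=2^{\rm poly}$. Indeed, $N$ is $2^{\rm poly}$-Lipschitz, and by Hoffman's bound the distance from $x$ to the polytope is at most $2^{\rm poly}$ times the first sum [22, Theorem 10.5]. All node values on the box are bounded by $2^{\rm poly}$. Empty polytopes are recognized by linear programming.

Fix a function $\beta$ on $[0,1]$ with $\beta(0)=\beta(1)=0$ and $|\beta(b)|\ge\min\{b,1-b\}$, for example $2b(1-b)$.

**Lemma 3.** *Given a circuit computing $f$, one can construct in polynomial time a system representing the question whether $f\ge0$ on the box. Its gain is a variable $\delta\in[0,1]$, and its residuals are affine or of the forms listed below. Every input $x$ with $f(x)\le0$ extends to a point with $\mathrm{res}=0$ and $\delta=-f(x)/M$.*

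*Proof.* Keep the input variables and introduce a variable $z\in[-M,M]$ for each gate. Denote the variables of its predecessors by $z',z'',\dots$ and use the following residuals.

| Gate | Residuals | Special ranges |
|---|---|---|
| affine $\ell$ | $z-\ell(z',z'',\dots)$ | |
| product | $z-z'z''$ | |
| reciprocal | $zz'-1$ | |
| $\sigma$ | $z-\sigma(z')$ | |
| $\exp$ | $s-z'$, $\;z-e^s$ | $s\in[-1,1]$, $z\in[\frac13,3]$ |
| $ReLU$ | $z-\bar z-z'$, $\;z+v-Mb$, $\;\bar z+\bar v-M(1-b)$, $\;\beta(b)$ | $z,\bar z,v,\bar v\in[0,M]$, $b\in[0,1]$ |

Finally add the residual $z_{\rm out}+M\delta$. The true gate values give the exact solutions claimed.

At an arbitrary point, let $\mathrm{err}(z)$ be the distance of $z$ from the true value of its gate on the input part $x$. We claim that $\mathrm{err}(z)$ is at most $2^{\rm poly}$ times the sum of $\mathrm{res}$ and the errors of its predecessors. For affine, product, $\sigma$ and $\exp$ gates this is Lipschitz continuity. For a reciprocal, let $w$ be the true value of $z'$. Then
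$$|z-1/w|\le M|zw-1|\le M(\mathrm{res}+M\,\mathrm{err}(z')).$$
For $ReLU$, one of $b$ and $1-b$ is at most $\mathrm{res}$, so
$$|z-ReLU(z-\bar z)|=\min\{z,\bar z\}\le(M+1)\,\mathrm{res}.$$
This proves the claim. By induction, $\mathrm{err}(z_{\rm out})\le2^{\rm poly}\,\mathrm{res}$. If $f(x)\ge0$, the last residual gives $\delta\le2^{\rm poly}\,\mathrm{res}$. ∎

We now describe systems that two hidden layers can check. Let $U$ be $\mathbb R$ or a compact interval. Assume that $\sigma$ is smooth on a neighborhood of $U$, that each of $\sigma',\sigma'',\dots$ is bounded there, and that $\sigma$ is not a polynomial on $U$.

Then there is a rational interval $I=[a-r,a+r]\subseteq U$ on which none of $\sigma',\dots,\sigma^{(34)}$ vanishes. To find it, start with an interval where $\sigma^{(34)}\neq0$, on which the lower derivatives have finitely many zeros. Put
$$J_k(x)=\sigma^{(k)}(x)/\sigma^{(k)}(a).$$
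For $1\le k\le34$, the function $J_k$ is positive on $I$ and $J_k(a)=1$.

**Definition 5.** A *$\sigma$-system* is a system with two sorts of variables, *arguments* $y$ and *numbers* $\zeta$. A *jet* is a function $J_1(\ell(y))$ or $J_2(\ell(y))$ with $\ell$ rational affine. Every residual is one of the following:

a) a rational polynomial of degree at most two in numbers and jets;

b) a *link* $\ell(y)-u(y)$, where $\ell$ is rational affine and $u$ is a $\sigma$-sum of depth one.

The gain is of type a). On the box, $\sigma$, $J_1$ and $J_2$ are evaluated only at points of $U$.

A link compares the input layer with the first hidden layer, so there is no direct way to compute it without identity nodes.

**Lemma 4.** *Given a $\sigma$-system, one can construct in polynomial time an instance of $\mathrm{CR}_\infty(\{\sigma\})$ with two hidden layers. It is a yes-instance if the system is safe and a no-instance if the system is violated.*

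*Proof.* The idea is to express the system by one polynomial in derivatives of $\sigma$, and to make that polynomial the leading coefficient of a network in an additional input $t$.

*Step 1: Removing numbers.* Rescale each number $\zeta$ to range over $[-1,1]$. Replace it by $K(J_1(y)-1)$ with a new argument $y\in I$, where the constant $K$ is so large that the range contains $[-1,1]$. Add a second expression $\zeta'$ of this kind and the residual $\zeta^2+\zeta'^2-1$.

Exact solutions extend to the new system. At any new point, $\zeta$ is within $\mathrm{res}$ of $[-1,1]$. Moving all numbers into that interval changes the old residuals and the gain by at most $2^{\rm poly}\,\mathrm{res}$. After rescaling the residuals, safety is therefore preserved as well.

*Step 2: Removing links.* For $u,v\in[-r,r]$ define
$$\begin{aligned}E(u,v)={}&J_{11}(a-v)\big(J_{10}(a+u)-J_{10}(a+v)\big)\\&+J_{11}(a+v)\big(J_{10}(a-u)-J_{10}(a-v)\big).\end{aligned}$$
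Since $J_{10}'$ is a constant multiple of $J_{11}$, both $E$ and $\partial_uE$ vanish at $u=v$. Moreover, $\partial_u^2E$ is a nonzero constant times
$$J_{11}(a-v)J_{12}(a+u)+J_{11}(a+v)J_{12}(a-u),$$
which is positive. Taylor's theorem gives $\pm E(u,v)\asymp(u-v)^2$.

Choose $\eta=1/2^{\rm poly}$ such that $|\eta u|,|\eta\ell|\le r$ on the box for all links $\ell-u$. For a large integer $\Lambda$ put
$$P=\Lambda\Big(\sum_{R\text{ of type a)}}R^2+\eta^{-2}\sum_{\text{links}}\pm E(\eta u,\eta\ell)\Big)-G^2 .$$
The bracket is at least a positive constant times $\mathrm{res}^2$, and it vanishes where $\mathrm{res}=0$. So $P\ge0$ on the box if the system is safe, and $P<0$ somewhere if it is violated.

*Step 3: Building the network.* Let $(k_1,\dots,k_{10})=(1,1,1,1,2,2,2,2,10,11)$, with sum $33$. Expand $P$ and pad its monomials with factors $J_k(a)=1$. Then $P$ is a rational linear combination of products
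$$\mu=J_{10}(u)\prod_{i=1}^{10}J_{k_i}(\ell_i),$$
where $u$ has depth one and the $\ell_i$ are affine.

Take a new input $t\in[0,t_0]$, with $t_0$ a small rational constant. The difference $h_i=\Delta(\ell_i;t,\dots,t)$ of order $k_i$ has depth one and equals $t^{k_i}(\sigma^{(k_i)}(\ell_i)+O(t))$. A second application of (1) gives the depth two sum
$$\Delta(u;h_1,\dots,h_{10})=c\,t^{33}\mu+O(t^{34}),\qquad c=\sigma^{(10)}(a)\prod_i\sigma^{(k_i)}(a)\ne0 .$$
The constant $c$ is the same for all $\mu$, and the error is uniform because the derivatives are bounded.

Form the corresponding linear combination of these sums and multiply it by the sign of $c$. With an inner difference of order $34$, we have $\pm\Delta(a;\Delta(a;t,\dots,t))\asymp t^{34}$, again at depth two. Adding a large multiple of this yields a $\sigma$-sum $f$ of depth two and polynomial size with
$$|c|\,t^{33}P(y)\le f(y,t)\le|c|\,t^{33}P(y)+2^{\rm poly}\,t^{34}.$$
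If $P\ge0$, then $f\ge0$. If $P(y)<0$, then $f(y,t)<0$ for all small $t>0$. Lemma 1 completes the reduction. ∎

No lower bound on the size of a violation is needed here, since $t$ may be arbitrarily small. Unlike Theorem 1 i), the construction uses the convention on ties, at $t=0$.

**Theorem 2.** *Let $\sigma:\mathbb R\to\mathbb R$ be smooth and not affine, with each of $\sigma',\sigma'',\dots$ bounded. Then $\mathrm{VIP}(\{\sigma,id,ReLU\})$ for networks of arbitrary depth reduces to $\mathrm{CR}_\infty(\{\sigma\})$ for two hidden layers.*

*Proof.* Such a $\sigma$ is not a polynomial, so we may take $U=\mathbb R$. The function (3) is computed by a circuit with affine, $ReLU$ and $\sigma$ gates. Apply Lemma 3, choosing for $\beta(b)$ a constant multiple of $\pm\Delta(a;rb,r(1-b))\asymp b(1-b)$.

Regard all variables as arguments. Then all residuals are links. Replace the gain $\delta$ by $J_1(a+r\delta)-1$, whose absolute value is $\asymp\delta$. After rescaling the residuals, Lemma 4 applies. ∎

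Theorem 2 covers, for example, GELU, softplus, arctan and the sine.

## 5 Complexity Results for Exponential Activations

We begin with the upper bound.

**Lemma 5.** *i) Nonnegativity of circuits without $\sigma$ gates reduces to ENN.*

*ii) For a finite set $F$ of exp-rational activations, the function (3) is computed by such a circuit, which can be found in polynomial time.*

*Proof.* i) Apply Lemma 3 with $\beta(b)=2b(1-b)$ and ask whether $\sum_jR_j^2-\delta^2\ge0$. The variables occurring in exponents already range over $[-1,1]$, and the others can be rescaled.

ii) Let $\sigma\in F$ have breakpoints $b_i$, among which we include $0$. Let $\pi_i$ be the projections onto the pieces, which are computable with $ReLU$. Then $\sigma(z)=\sum_i\sigma(\pi_i(z))-\sum_i\sigma(b_i)$, so it suffices to treat one piece.

There, write $\sigma(x)$ as a quotient of polynomials in $x$ and $e^{-|x|}$ that are not both divisible by the second variable. On an unbounded piece, $\sigma$ grows at most linearly, so the denominator is not divisible by that variable. On every piece the denominator is therefore bounded away from zero.

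For $|x|\le2^m$, obtain $e^{-|x|}$ from $\exp(-|x|/2^m)$ by $m$ squarings. All intermediate values are bounded by $2^{\rm poly}$. ∎

**Proposition 1.** *Suppose that $\sigma(x)=S(x,e^x)$ on some open interval, where $S\in\mathbb Q(X,Y)\setminus\mathbb Q(X)$, or that $\sigma=\mathrm{GELU}$. Then ENN reduces to $\mathrm{CR}_\infty(\{\sigma\})$ for two hidden layers.*

*Proof.* The idea is to recover the graph of $\exp$ among the numbers of a $\sigma$-system. In the first case let $U$ be a compact subinterval on which the denominator of $S$ does not vanish. For GELU let $U=\mathbb R$. We repeatedly use that $x$ and $e^x$ are algebraically independent over $\mathbb R$ on every interval. In particular, $\sigma$ is not a polynomial on $U$.

Call a tuple $g$ of continuous functions on a compact rational interval $V$ *definable* if there is a $\sigma$-system, without gain, that has an argument $x\in V$ and numbers $\zeta$ such that

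- every $x\in V$ extends to a point with $\mathrm{res}=0$, and
- $\|\zeta-g(x)\|=O(\mathrm{res})$ on the whole box.

Jets are definable, and definable tuples can be concatenated and restricted to subintervals. We may use polynomial residuals of any fixed degree, by storing partial products in further numbers. We also have the following rule.

$(*)$ *Let $h$ be definable and $g$ continuous, with $H(g(x),h(x))=0$ for a polynomial map $H$ over $\mathbb Q$. If the Jacobian of $H$ with respect to $g$ is invertible at an interior point $x^*$, then $g$ is definable near $x^*$.*

Indeed, for $x$ near $x^*$ and $\zeta$ in a small box around $g(x^*)$, we have $\|\zeta-g(x)\|=O(\|H(\zeta,h(x))\|)$. So it suffices to add the residuals $H(\zeta,\zeta')$, where $\zeta'$ are the numbers defining $h$.

By $(*)$, definability is locally preserved by rational maps over $\mathbb Q$, and by their inverses where the Jacobian is invertible.

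*Claim.* On some interval, a pair $(w,e^w)$ with non-constant $w$ is definable.

For GELU, $\sigma''(x)$ is a constant multiple of $(2-x^2)e^{-x^2/2}$. With $w=-x^2/2$ we get
$$J_2(x)/J_2(0)=(1+w)e^w,\qquad J_2(2x)/J_2(0)=(1+4w)e^{4w}.$$
The map $(X,Y)\mapsto((1+X)Y,(1+4X)Y^4)$ has Jacobian determinant $12XY^4$, so $(*)$ applies at $x^*=1$.

In the other case, consider the commuting derivations $D_1=\partial_X$, $D_2=Y\partial_Y$ and $D=D_1+D_2$. Put $S_k=D^kS$, so that $\sigma^{(k)}(x)=S_k(x,e^x)$. A rational function annihilated by $D_1+\kappa D_2$ with $\kappa\ne0$ is constant along the curve $(x,e^{\kappa x})$, and hence constant.

It follows that $D_2S_1\ne0$. Otherwise $D(D_2S)=0$, so $D_2S$ would be constant. As $1/Y$ has no rational antiderivative, this constant would be zero, contrary to $S\notin\mathbb Q(X)$.

We first undo the normalization of the jets. For all but finitely many $b$, the rational function $S_1(b,Y)$ has the same degree $d\ge1$. Choose such a rational $b\in U\setminus\{0\}$ with $|b|d\ne|a|\deg S_1(a,Y)$, and let $q$ be a common denominator of $a$ and $b$. Then
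$$\Psi(Z)=S_1(b,Z^{qb})\,/\,S_1(a,Z^{qa})$$
is not constant, being a quotient of nonzero rational functions of different degrees. For $\tau=e^{1/q}$ we have $\Psi(\tau)=J_1(b)$, and $\Psi'(\tau)\neq0$ because $\tau$ is transcendental. So the constant $\tau$ is definable. Hence so are the constants $\sigma^{(k)}(a)=S_k(a,\tau^{qa})$ for $k=1,2$, and the functions $\sigma'(x)$ and $\sigma''(x)$.

The Jacobian determinant of $(S_1,S_2)$ with respect to $D_1,D_2$ equals
$$-(D_2S_1)^2\,D\big(D_1S_1/D_2S_1\big).$$
If it is not the zero function, it is nonzero at some $(x^*,e^{x^*})$, and $(*)$ shows that $(x,e^x)$ is definable.

Otherwise $D_1S_1/D_2S_1$ is constant. Since $S_1$ is not constant, this forces $D_1S_1=0$. Hence $D(D_1S)=0$, and $S=cX+\tilde S(Y)$ with $c\in\mathbb Q$ and $\tilde S$ non-constant. This is the case of sigmoid, tanh and ELU, and here we need a link.

Now $\sigma'(x)$ is a non-constant rational function of $e^x$, so $e^x$ is definable on some interval $V\subseteq U$. Choose rationals $b'$ and $\eta\neq0$ such that
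$$w(x)=b'+\eta(\sigma(x)-cx)=b'+\eta\tilde S(e^x)$$
maps $V$ into $V$. The second expression shows that $w$ is definable on a subinterval. Take another copy of the system defining $e^x$, with argument $y\in V$. By the first expression, $y-w(x)$ is a link. Adding it defines $e^{w(x)}$, which proves the claim.

To finish, view an ENN instance as a circuit, apply Lemma 3 with $\beta(b)=2b(1-b)$, and regard all variables as numbers. Only the residuals $z-e^s$ are not of type a). Fix an integer $m$ such that the range of $w$ has length at least $1/m$. Replace each residual $z-e^s$ by two independent copies of the system from the claim, with numbers $(\xi,\nu)$ and $(\xi',\nu')$, and the residuals
$$s-m(\xi-\xi'),\qquad z\,\nu'^{\,m}-\nu^m .$$
Every pair $(s,e^s)$ with $s\in[-1,1]$ extends to an exact solution.

At an arbitrary point, let $w,w'$ be the true values in the two copies. Substituting them shows that $s-m(w-w')$ and $z-e^{m(w-w')}$ are $O(\mathrm{res})$. Thus $z-e^s=O(\mathrm{res})$. After rescaling we have a $\sigma$-system representing the instance, and Lemma 4 applies. ∎

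**Theorem 3 (Classification).** *Let $F$ be a finite set of exp-rational activations. Then $\mathrm{CR}_\infty(F)$ and $\mathrm{VIP}(F)$ are*

*i) in P if all members of $F$ are affine,*

*ii) co-NP-complete if all are piecewise linear but not all are affine,*

*iii) $\forall\mathbb R$-complete if all are piecewise rational functions of $x$ but not all are piecewise linear,*

*iv) $\forall\mathbb R^b_{\exp}$-complete otherwise.*

*Hardness holds for networks with at most two hidden layers that use a single member of $F$.*

*Proof.* i) is linear programming.

ii) Membership is [25, Proposition 1]. For hardness we use maximum cuts, in the spirit of [7]. At a kink $a$, the difference $\Delta(a;h,h)$ is a nonzero rational multiple of $|h|$ for small $h$. Given a graph, the function
$$2k-1-\sum_{\text{edges }ij}|x_i-x_j|$$
therefore agrees on $[-1,1]^n$ with a $\sigma$-sum of depth one. Its minimum is attained at a vertex of the cube, and is nonnegative if and only if no cut has at least $k$ edges. Apply Lemma 1 at a point of nonzero slope.

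iii) With one variable per node, the existence of a counterexample is an existential sentence over the reals. Hardness is Theorem 1.

iv) Membership is Lemma 5, and hardness is Proposition 1. ∎

Adding $id$ to $F$ never changes the case. Together with Theorem 2, this answers the question of [25] on identity nodes for these two problems and all activations covered by either theorem.

**Theorem 4.** *In case iv), $\mathrm{CR}_\infty(F)$ for two hidden layers is decidable if and only if the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$ is decidable. For $F=\{\mathrm{GELU}\}$, the "only if" direction holds.*

*Proof.* Instances of ENN are sentences of this theory. By Theorem 3 and Proposition 1, it remains to decide the theory with an algorithm for ENN. Let $\mathcal E_n=\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$. We use two known facts.

- The theory is decidable if the set of all $g\in\bigcup_n\mathcal E_n$ that have a real zero is recursively enumerable (Macintyre and Wilkie [14]).
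- If $g\in\mathcal E_n$ has a real zero, then it has one that is a nonsingular zero of some $f\in\mathcal E_n^{\,n}$ (Wilkie [23, Theorem 5.1]; see also [14]).

Given $g$, search for a tuple $f\in\mathcal E_n^{\,n}$, an invertible rational matrix $A$, a cube $B$ with rational center $c$ and radius $\rho$, and an integer $L$ such that

a) all entries of $\mathrm{Id}-Af'(x)$ have absolute value at most $1/(2n)$ on $B$,

b) $\|Af(c)\|_\infty\le\rho/2$,

c) $L\sum_if_i^2-g^2\ge0$ on $B$.

By Lemma 5 i), these conditions can be decided using ENN. If they hold, $x\mapsto x-Af(x)$ is a contraction of $B$ into itself. Its fixed point is a zero of $f$, and by c) a zero of $g$.

Conversely, let $\alpha$ be a zero of $g$ and a nonsingular zero of $f$. Take $A$ close to $f'(\alpha)^{-1}$, then $\rho$ small, then $c$ close to $\alpha$. This gives a), b) and $\alpha\in B$. On $B$ we have $\|x-\alpha\|_\infty\le2\|Af(x)\|_\infty$ and $g(x)=O(\|x-\alpha\|_\infty)$, so c) holds for large $L$. The search thus terminates exactly when $g$ has a zero. ∎

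## 6 Verification with Exponentially Many Digits

Schanuel's conjecture implies decidability in case iv) [14], but it supplies no bound on the running time. We show that any difficulty beyond $\forall\mathbb R$ comes from violations that are smaller than doubly exponentially small.

**Theorem 5.** *Let $F$ be a finite set of exp-rational activations, not all piecewise linear. Given an instance of $\mathrm{CR}_\infty(F)$ and $k$ in unary, consider distinguishing a margin that is nonnegative on the ball from one that is at most $-2^{-2^k}$ somewhere in it. This promise problem is $\forall\mathbb R$-complete. The same upper bound holds for the output of any circuit without $\sigma$ gates.*

*Proof.* Hardness is Theorem 1 i). By Lemma 5 ii) it suffices to prove the upper bound for circuits. We replace $\exp$ by a short algebraic formula, using the arithmetic-geometric mean as in Brent [5]. Fast iterations are used in a similar way to eliminate transcendental constants in [1].

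Let $\mathrm{AG}(b)$ be the arithmetic-geometric mean of $1$ and $b\in(0,1]$. It satisfies $\mathrm{AG}(b)\ge\sqrt b$ and
$$\frac{\pi}{2\,\mathrm{AG}(b)}=\log\frac4b+O(b).$$
The defining iteration reaches accuracy $2^{-n}$ in $O(\log\log(4/b)+\log n)$ steps [3, 5].

Let $\theta=2^{-2^m}$, obtained by $m$ squarings. For $z\in[\frac13,3]$, put
$$L(z)=\frac1{\mathrm{AG}(\theta^2/z)}-\frac1{\mathrm{AG}(\theta^2)},$$
with both means replaced by iterates of accuracy $\theta^4$. This takes $O(m)$ arithmetic operations and square roots, and $L(z)=\frac2\pi\log z+O(\theta^2)$. Consequently,
$$\theta L(z)/L(1+\theta)=\log z+O(\theta).$$
Hence there is an existential formula $\varphi(s,z)$ over the real field, of size polynomial in $m$, such that for $s\in[-1,1]$ and $z\in[\frac13,3]$,
$$z=e^s\ \Longrightarrow\ \varphi(s,z)\ \Longrightarrow\ z-e^s=O(\theta).$$

Take the system of Lemma 3 with $\beta(b)=2b(1-b)$. Ask for a point with $\delta\ge2^{-2^k}/M$ at which all polynomial residuals vanish and $\varphi(s,z)$ holds for each exponential residual. If the circuit output is at most $-2^{-2^k}$ somewhere, such a point exists. If the output is nonnegative, any such point would satisfy $\delta\le2^{\rm poly}\theta$. This is impossible for a sufficiently large, polynomially bounded $m$. ∎

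In particular, the promise problem can be solved in PSPACE [6], and by the recent preprint [18] in the counting hierarchy. For one hidden sigmoid layer, the promise holds automatically.

**Corollary 1.** *If $\sigma$ is the sigmoid or tanh, then $\mathrm{CR}_\infty(\{\sigma\})$ for one hidden layer is $\forall\mathbb R$-complete.*

*Proof.* Hardness is Theorem 1 ii). Since $\sigma$ is strictly increasing, an instance is a conjunction of conditions $f\ge0$ on a box, with $f$ of depth one. As $\tanh x=2\,\mathrm{sigmoid}(2x)-1$, we may assume that $\sigma$ is the sigmoid. By Theorem 5 it suffices to show that the minimum $\mu$ of $f$ satisfies $\mu=0$ or $|\mu|\ge2^{-2^{\rm poly}}$.

Rescale the inputs so that the first-layer weights are integers. Let $q$ be a common denominator of the biases and the endpoints of the box. In terms of $X_i=e^{x_i}$ and $T=e^{1/q}$, the box and the equations of the hidden nodes are polynomial conditions of degree $2^{\rm poly}$. Add the conditions $T>0$ and $T^q=Z$. We obtain an existential formula $\psi(Z,v)$ with polynomially many variables such that $\psi(e,\cdot)$ defines the range of $f$.

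Eliminating one block of $n$ quantifiers from a formula with two free variables, degree $d$ and coefficient bit size $L$ produces polynomials of degree $d^{O(n)}$ and bit size $Ld^{O(n)}$ [2, Theorem 14.16]. For $\psi$, both bounds are $2^{\rm poly}$. Since $\mu$ is a boundary point of the range, one of these polynomials $H$ satisfies $H(e,\mu)=0$ and $H(e,\cdot)\not\equiv0$.

A nonzero integer polynomial $h$ of degree at most $d$, whose coefficients have absolute sum at most $\Lambda\ge3$, satisfies
$$|h(e)|\ge\exp\big(-Cd^2(\log\Lambda+d)\big)$$
with an absolute constant $C$ [17]. So every nonzero coefficient of $H(e,\cdot)$ has absolute value between $2^{-2^{\rm poly}}$ and $2^{2^{\rm poly}}$. Cauchy's bound for nonzero roots gives the claim. ∎

## 7 Conclusion

We classified classification robustness for all exp-rational activations and showed that neither depth beyond two hidden layers nor identity nodes affect its complexity. Curvature alone causes $\forall\mathbb R$-hardness. For sigmoid and tanh, one hidden layer is $\forall\mathbb R$-complete, and Tarski's problem enters with the second.

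The following questions remain.

1.) Is $\forall\mathbb R^b_{\exp}=\forall\mathbb R$? By Theorem 5, it would suffice to show that a negative minimum of an ENN instance is always at most $-2^{-2^{\rm poly}}$.

2.) What is the complexity for one hidden layer and piecewise cubic activations, which Theorem 1 ii) does not cover?

3.) Does the classification extend to the standard and Lipschitz robustness of [25], and to unbounded input sets?

4.) Does Theorem 5 hold for GELU?
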